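# THE LIMIT OF THE QUADRATIC OPTIMIZATION SCHEME FOR W-MAPPINGS WITH DEGENERATING WEIGHTS

Claude

*Autonomous unpublished manuscript*

Rhoades proposed an iteration, built on $W$-mappings, for minimizing a strongly convex quadratic functional over the common fixed points of $N$ nonexpansive mappings of a Hilbert space. His hypotheses allow the weights to tend to $0$ or $1$, and the iteration may then converge to a different point. We determine this point. It is governed by $N$ ratios of the parameters, and it solves an explicit variational inequality over the fixed points of certain partial products of the mappings. When a common fixed point exists, it is a norm continuous function on the whole cube $[0,\infty]^N$ of ratios. Under Rhoades's hypotheses, and provided that each ratio is bounded or tends to infinity, the iteration converges for all such families if and only if the bounded ratios have mean values. Under the corresponding hypotheses, we also find the limit for every scheme formed by finitely many compositions and convex combinations.

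2020 Mathematics Subject Classification: 47H09, 47H10, 47J25

&nbsp;

Constraints in signal recovery and data analysis are often given as fixed point sets of nonexpansive maps, and one seeks the point of least cost that satisfies all of them. (See, e.g., [6, 16].) Algorithms for this problem combine the maps by means of weights that may change at each step. Convergence theorems usually keep these weights away from $0$ and $1$. (See, e.g., [5].) Here we let them tend to $0$ or to $1$, at unrelated speeds, and ask what the algorithm then computes.

Let $T_1,\dots,T_N$ be nonexpansive self-maps of a real Hilbert space $\mathcal H$, and put $F=\bigcap_i\operatorname{Fix}(T_i)$. Let

$$\Theta(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle,\qquad \Theta'(x)=Ax-b,\tag{1}$$

where $A$ is bounded and selfadjoint, and $\langle Ax,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$. If $F\ne\varnothing$, then $u^*$ denotes the minimizer of $\Theta$ over $F$.

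Yamada et al. [16] approximated $u^*$ by a cyclic method, under a condition on the fixed points of products of the $T_i$. To avoid that condition, Rhoades [14] used the $W$-mappings of [1],

$$U_{n0}=I,\qquad U_{ni}=\alpha_{ni}T_iU_{n,i-1}+(1-\alpha_{ni})I,\qquad W_n=U_{nN},\tag{2}$$

with $\alpha_{ni}\in(0,1]$, and the scheme

$$u_{n+1}=\lambda_nb+(I-\lambda_nA)W_nu_n.\tag{3}$$

His hypotheses, in which we exclude $\lambda_n=0$, are

(i) $0<\lambda_n\le1$,

(ii) $\lim\lambda_n=0$,

(iii) $\sum\lambda_n=\infty$,

(iv) $\sum|\lambda_n-\lambda_{n-1}|<\infty$,

(v) $\sum_n|\alpha_{ni}-\alpha_{n-1,i}|<\infty$ for each $i$.

Contrary to [14, Theorem 1], these do not imply that $u_n\to u^*$. Take $\mathcal H=\mathbb R$, $A=b=1$, $T_1=T_2=-I$, $\lambda_n=1/(n+2)$, $\alpha_{n1}=1-\lambda_n$, and $\alpha_{n2}=1/2$. Then $W_n=(1-\lambda_n)I$, so $\operatorname{Fix}(W_n)=F=\{0\}$ for every $n$. However, $u_{n+1}=\lambda_n+(1-\lambda_n)^2u_n$, and so $u_n\to1/2$.

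Limits that depend on a ratio of parameters are known from hierarchical fixed point problems [12, 15]. The closest result is that of Cianciaruso et al. [4]. Their scheme is the viscosity form of (3) with $N=2$, $\alpha_{n2}=1$, and $\alpha_{n1}\to0$, and its limit depends on $\lim\alpha_{n1}/\lambda_n$. The term containing $V$ in (6) below goes back to them. Schemes with more steps are studied in [10, 11], doubly penalized dynamics in [13], and $W$-mappings of countable families in [17]. To our knowledge, the limit has not been determined for $N$ weights which may tend to either endpoint. Weights tending to $1$ produce both new constraints and new terms. We will need no error bound, compactness, or commutativity.

The relevant quantities are

$$p_{n0}=\alpha_{n1}\cdots\alpha_{nN},\qquad p_{ni}=(1-\alpha_{ni})\alpha_{n,i+1}\cdots\alpha_{nN}\quad(1\le i<N),\tag{4}$$

and the *ratios* $r_{ni}=p_{ni}/\lambda_n$. We write $r_n=(r_{n0},\dots,r_{n,N-1})$.

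Given $\kappa=(\kappa_0,\dots,\kappa_{N-1})\in[0,\infty]^N$, let $j_0<\dots<j_s=N$ consist of $N$ and the indices $i$ with $\kappa_i=\infty$. These indices cut the family into blocks. Put

$$C_\kappa=\bigcap_{t=1}^s\operatorname{Fix}(T_{j_t}\cdots T_{j_{t-1}+1}),\qquad S_i=T_i\cdots T_{j_{t-1}+1}\quad(j_{t-1}<i<j_t),\tag{5}$$

with $C_\kappa=\mathcal H$ if $s=0$. Note that $F\subset C_\kappa$. For $i\le j_0$, let $k_i=\kappa_0+\dots+\kappa_{i-1}$. Let $V=T_{j_0}U_{j_0-1}$, where $U_{j_0-1}$ is formed as in (2) with the weights $k_i/k_{i+1}$, and $0/0$ is read as $0$. If $C_\kappa\neq\varnothing$, we will see that exactly one point $u=u(\kappa)\in C_\kappa$ satisfies

$$\langle Au-b+k_{j_0}(u-Vu),z-u\rangle+\sum_{i>j_0,\ \kappa_i<\infty}\kappa_i\langle S_iu-u,S_iz-S_iu\rangle\ge0\quad\forall z\in C_\kappa.\tag{6}$$

The term containing $V$ is omitted when $j_0=0$.

Call a finite interval $\Delta$ of integers *short* if $\sum_{n\in\Delta}\lambda_n\le1$. A bounded real sequence $\{c_n\}$ has *mean value* $c$ if $\sum_{n\in\Delta}\lambda_n(c_n-c)\to0$, uniformly over short $\Delta$, as $\min\Delta\to\infty$. A limit is a mean value, but not conversely.

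**Theorem 1.** *Assume (i)–(v), and that each sequence $\{r_{ni}\}_n$ either is bounded or tends to infinity. The following are equivalent.*

(a) *The sequence (3) converges strongly for all $\mathcal H$, $A$, $b$, $u_0$, and all nonexpansive $T_i$ with $F\ne\varnothing$.*

(b) *It converges whenever $\mathcal H=\mathbb R$, $A=b=1$, and each $T_i$ is $I$ or $-I$.*

(c) *Each bounded ratio has a mean value.*

*When (c) holds, let $\kappa_i$ be the mean value of $\{r_{ni}\}$, or $\infty$ if $r_{ni}\to\infty$. Then $u_n\to u(\kappa)$ strongly whenever $C_\kappa\neq\varnothing$, even if $F=\varnothing$. This limit equals $u^*$ for all data in (a) if and only if every $\kappa_i$ is infinite.*

**Theorem 2.** *Let $F\neq\varnothing$. Then $\kappa\mapsto u(\kappa)$ is norm continuous on $[0,\infty]^N$.*

*Suppose further that (i)–(iii) hold, and that either (iv) and (v) hold or $\limsup\alpha_{nN}<1$. Suppose that the diameter of $\{r_n:n\in\Delta\}$, in a metric for $[0,\infty]^N$, tends to $0$ uniformly over short $\Delta$ as $\min\Delta\to\infty$. Then $\|u_n-u(r_n)\|\to0$.*

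In particular, if $F\ne\varnothing$, then (3) always converges when $\lambda_n=n^{-a}$, $0<a\le1$, and each weight is constant or of the form $cn^{-e}$ or $1-cn^{-e}$.

At each of the $2^N$ vertices of the cube, $u(\kappa)$ minimizes $\Theta$ over $C_\kappa$. The vertex $(\infty,\dots,\infty)$ gives $F$, and the vertex $(\infty,0,\dots,0)$ gives the set $\operatorname{Fix}(T_N\cdots T_1)$ of the cyclic method.

Two examples illustrate the sum in (6). In both, $N=2$ and $\kappa=(\infty,\kappa_1)$ with $\kappa_1<\infty$.

First let $T_1=2P-I$, where $P$ is the projection onto a closed convex set $K$, as in the Douglas–Rachford method. For $u,z\in\operatorname{Fix}(T_2T_1)$ we have $\|T_1z-T_1u\|=\|z-u\|$. This says that the nonnegative numbers $\langle z-Pz,Pz-Pu\rangle$ and $\langle u-Pu,Pu-Pz\rangle$ have sum zero. The sum in (6) therefore equals $2\kappa_1\langle u-Pu,z-u\rangle$. Thus $u(\kappa)$ minimizes $\Theta+\kappa_1\operatorname{dist}(\cdot,K)^2$ over $\operatorname{Fix}(T_2T_1)$, if that set is nonempty.

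Next let $T_1$ be unitary and $T_2=T_1^{-1}$. Then $u(\kappa)=(A+\kappa_1(I-T_1^*))^{-1}b$. The adjoint appears, whereas a penalty on the residual of $T_1$ would give $I-T_1$.

It is no harder to prove these results for a much larger class of schemes. Take a finite rooted tree with root $o$, and write $w'$ for the parent of a vertex $w\ne o$. Attach to each $w\ne o$ a nonexpansive map $T_w$ and a weight $\alpha_w\geq0$. The weights of the children of $o$ have sum $1-p_*$, where $p_*\ge0$. Those of the children of any other inner vertex have sum $1$. Put $Y_l=I$ at each leaf $l$, and

$$Y_v=\sum_{w'=v}\alpha_wT_wY_w\quad(v\ne o),\qquad W=Y_o=p_*I+\sum_{w'=o}\alpha_wT_wY_w.\tag{7}$$

Every map obtained from nonexpansive maps by finitely many compositions and convex combinations has this form. The $W$-mappings and the $K$-mappings of [7] are examples. All $Y_v$ are nonexpansive, and they are bounded on bounded sets, uniformly in the weights. Let $p_w$ be the product of the weights on the path from $w$ to $o$, with $p_o=1$. When the weights depend on $n$, put $r_{nw}=p_{nw}/\lambda_n$.

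Let $\kappa$ assign a number $\kappa_l\in[0,\infty]$ to each leaf. For $w\ne o$, let $\kappa_w$ be the sum of the $\kappa_l$ over the leaves at or below $w$. The root, and the vertices with $\kappa_w=\infty$, are called *heavy*. The other vertices are *light*, and $\partial$ denotes the set of light vertices with a heavy parent.

Let $C_\kappa$ be the set of those $x$ for which there are points $S_vx$, indexed by the heavy vertices, such that

$$S_ox=x,\qquad S_lx=x\ \ (l\text{ a heavy leaf}),\qquad T_wS_wx=S_{w'}x\ \ (w\ne o\text{ heavy}).\tag{8}$$

These points are determined by $x$.

We say that weights *fit* $\kappa$ if $\kappa_w=\alpha_w\kappa_{w'}$ whenever $w'$ is light. For $w\in\partial$, let $V_w=T_wY_w$ be formed with such weights. The map $\kappa_wV_w$ does not depend on their choice. Indeed, a weight is undetermined only below a vertex $v$ with $\kappa_v=0$, and the highest such vertex is either $w$ or has weight zero. For $u,z\in C_\kappa$, put

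$$B_\kappa(u,z)=\langle\Theta'(u),z-u\rangle+\sum_{w\in\partial}\kappa_w\langle S_{w'}u-V_wu,\,S_{w'}z-S_{w'}u\rangle.\tag{9}$$

By Lemma 4 below, if $C_\kappa\ne\varnothing$, there is a unique $u(\kappa)\in C_\kappa$ with $B_\kappa(u(\kappa),z)\ge0$ for all $z\in C_\kappa$.

To recover (2), take a chain $v_0,\dots,v_N=o$, in which $v_{i-1}$ is a child of $v_i$ and carries $T_i$ and $\alpha_{ni}$. For $1\le i<N$, give $v_i$ a second child, a leaf carrying $I$ and $1-\alpha_{ni}$. Then $p_{n*}=1-\alpha_{nN}$, and the products at the leaves are those of (4). The heavy vertices of the chain are the $v_i$ with $i\ge j_0$. The set $\partial$ consists of $v_{j_0-1}$, if $j_0\geq1$, and the light leaves attached to the $v_i$ with $i>j_0$. So (8) and (9) reduce to (5) and (6).

**Theorem 3.** *Fix a tree and the maps $T_w$. Let $W_n$ be formed with weights $\alpha_{nw}$, let $0<\lambda_n\to0$, and let $C_\kappa\ne\varnothing$.*

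(a) *If $r_{nl}\to\kappa_l$ for each leaf $l$, then the points $x_n$ defined for large $n$ by $x_n=\lambda_nb+(I-\lambda_nA)W_nx_n$ converge strongly to $u(\kappa)$.*

(b) *If $r_{nl}\to\kappa_l$ for each leaf, $\sum\lambda_n=\infty$, and $\liminf p_{n*}>0$, then the sequence (3) converges strongly to $u(\kappa)$.*

(c) *The sequence (3) also converges strongly to $u(\kappa)$ if (i)–(v) hold, $r_{nl}\to\infty$ for each heavy leaf, and $\{r_{nl}\}$ is bounded with mean value $\kappa_l$ for each light leaf.*

Part (a) is a version of Browder's theorem [3] with several parameters. It also locates the gap in [14], where the convergence of these implicit points to $u^*$ is treated as uniform in the weights.

We use two standard facts about a nonexpansive map $T$ on a Hilbert space [2, Chapter 4]. The set $\operatorname{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$; this is the demiclosedness principle. Our use of subsequences is in the spirit of Maingé [9], and mean values are handled as in the averaging method of Kushner and Clark [8].

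**Lemma 4.** *The set $C_\kappa$ is closed and convex. Suppose it is nonempty, and let $M$ be the closed linear span of $C_\kappa-C_\kappa$. For each heavy $v$, there is a linear isometry $L_v:M\to\mathcal H$ with $S_vx-S_vz=L_v(x-z)$ for $x,z\in C_\kappa$. The point $u(\kappa)$ exists and is unique.*

*Proof.* Let $l$ be a heavy leaf, and let $l=w_1,\dots,w_m,o$ be its path to the root. The map

$$\Phi_l(\xi_1,\dots,\xi_m)=(T_{w_m}\xi_m,T_{w_1}\xi_1,\dots,T_{w_{m-1}}\xi_{m-1})\tag{10}$$

is nonexpansive on $\mathcal H^m$. Every heavy vertex other than $o$ lies on such a path. A family of points, equal to $x$ at the root and at the heavy leaves, satisfies (8) exactly when its restriction to each path is fixed by the corresponding $\Phi_l$. Hence $C_\kappa$ is convex. It is closed because the $T_w$ are continuous.

For $x,z\in C_\kappa$, the distance $\|S_vx-S_vz\|$ cannot increase along a path to the root, and it equals $\|x-z\|$ at both ends. So $S_v$ preserves distances on $C_\kappa$, and polarization gives $L_v$.

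We now have $B_\kappa(u,z)=\langle Gu,z-u\rangle$, where

$$Gu=\Theta'(u)+\sum_{w\in\partial}\kappa_wL_{w'}^*(S_{w'}u-V_wu).\tag{11}$$

The map $G$ is Lipschitz on $C_\kappa$. Since $S_{w'}$ is isometric and $V_w$ is nonexpansive, $\langle Gu-Gz,u-z\rangle\ge\mu\|u-z\|^2$. Thus $P_{C_\kappa}(I-hG)$ is a contraction of $C_\kappa$ for small $h>0$, and its fixed point is the unique solution. □

The next inequality is the basis of everything that follows.

**Lemma 5.** *For arbitrary weights, $z\in C_\kappa$, and $x\in\mathcal H$,*

$$\|Wx-z\|^2\le\|x-z\|^2-D(x)-2\sum_{w\in\partial}p_w\langle S_{w'}z-T_wY_wz,\,Y_{w'}x-S_{w'}z\rangle,\tag{12}$$

*where*

$$D(x)=p_*\|x-Wx\|^2+\sum_{w\ne o\ \mathrm{heavy}}p_w\|T_wY_wx-Y_{w'}x\|^2.\tag{13}$$

*Proof.* Write $y_v=Y_vx$ and $t_w=T_wy_w$. For heavy $v$, write $z_v=S_vz$ and $d_v=p_v\|y_v-z_v\|^2$. If $v$ is heavy and is not a leaf, the variance identity for the convex combination (7) gives

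$$d_v=\sum_{w'=v}p_w\big(\|t_w-z_v\|^2-\|t_w-y_v\|^2\big),\tag{14}$$

with the extra term $p_*(\|x-z\|^2-\|x-Wx\|^2)$ when $v=o$.

If the child $w$ is heavy, then $z_v=T_wz_w$, so that $p_w\|t_w-z_v\|^2\le d_w$. If $w$ is light, put $q=T_wY_wz$. Then

$$\begin{aligned}\|t_w-z_v\|^2-\|t_w-y_v\|^2&=2\langle t_w-q,y_v-z_v\rangle-\|y_v-z_v\|^2+2\langle q-z_v,y_v-z_v\rangle\\&\le\|t_w-q\|^2+2\langle q-z_v,y_v-z_v\rangle\\&\le\|x-z\|^2-2\langle z_v-q,y_v-z_v\rangle.\end{aligned}\tag{15}$$

At a heavy leaf, $d_l=p_l\|x-z\|^2$. Start from $d_o=\|Wx-z\|^2$ and substitute these estimates down the tree. The total coefficient of $\|x-z\|^2$ is

$$p_*+\sum_{l\text{ heavy leaf}}p_l+\sum_{w\in\partial}p_w=1,$$

and (12) results. □

Given points $x_n$ and $z$, we write

$$x_n^+=W_nx_n-\lambda_n\Theta'(W_nx_n),\qquad E_n=\frac{\|x_n^+-z\|^2-\|x_n-z\|^2}{\lambda_n}+2\mu\|x_n-z\|^2.\tag{16}$$

**Lemma 6.** *Let $n$ run through an infinite set along which $\lambda_n\to0$ and $r_{nl}\to\rho_l\in[0,\infty]$ for each leaf. Let $z\in C_\rho$, let $\{x_n\}$ be bounded, and suppose that $x_n-W_nx_n\to0$ or $\liminf p_{n*}>0$.*

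(a) *If $x_n\rightharpoonup x$ and $\{E_n\}$ is bounded below, then $x\in C_\rho$ and $\limsup E_n\le-2B_\rho(z,x)$.*

(b) *If $z=u(\rho)$, then $\limsup E_n\le0$.*

*Proof.* Heavy and light refer here to $\rho$. To prove (a), pass to a subsequence along which $E_n$ tends to its upper limit, the weights converge, and each $Y_{nv}x_n$ converges weakly. The limiting weights fit $\rho$, because $r_{nw}=\alpha_{nw}r_{nw'}$. Hence $T_wY_{nw}z\to V_wz$ for $w\in\partial$, with $V_w$ formed from these weights.

Strong monotonicity of $\Theta'$ gives

$$\|x_n^+-z\|^2\le(1-2\mu\lambda_n)\|W_nx_n-z\|^2-2\lambda_n\langle\Theta'(z),W_nx_n-z\rangle+O(\lambda_n^2).\tag{17}$$

Combining this with (12), we obtain

$$\begin{aligned}E_n\le{}&-\frac{D_n(x_n)}{\lambda_n}-2\sum_{w\in\partial}r_{nw}\langle S_{w'}z-T_wY_{nw}z,\,Y_{nw'}x_n-S_{w'}z\rangle\\&-2\langle\Theta'(z),W_nx_n-z\rangle+2\mu\big(\|x_n-z\|^2-\|W_nx_n-z\|^2\big)+O(\lambda_n).\end{aligned}\tag{18}$$

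All terms on the right except the first are bounded. Since $E_n$ is bounded below, $D_n(x_n)=O(\lambda_n)$. By (13), $x_n-W_nx_n\to0$ under either hypothesis. Also, for heavy $w\ne o$ we have $r_{nw}\to\infty$, and therefore

$$T_wY_{nw}x_n-Y_{nw'}x_n\to0.\tag{19}$$

For each heavy leaf $l$, the vectors $\xi_n=(Y_{nw_1}x_n,\dots,Y_{nw_m}x_n)$ thus satisfy $\xi_n-\Phi_l\xi_n\to0$. By demiclosedness, their weak limit is fixed by $\Phi_l$. Consequently $x\in C_\rho$, and $Y_{nv}x_n\rightharpoonup S_vx$ for every heavy $v$. Dropping the first term in (18) and passing to the limit proves (a).

If (b) failed, there would be a weakly convergent subsequence along which $E_n\ge\epsilon>0$. This contradicts (a), since $B_\rho(u(\rho),x)\ge0$. □

*Proof of Theorem 3.* Put $z=u(\kappa)$. We first establish boundedness. In all three parts, $p_{nw}=O(\lambda_n)$ for $w\in\partial$. By (12), for each $c\in C_\kappa$ there is a constant $K_c$ such that

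$$\|W_nx-c\|^2\le\|x-c\|^2+K_c\lambda_n(1+\|x-c\|)\quad\forall x\in\mathcal H.\tag{20}$$

In particular, $\|W_nx-z\|\le\max\{1,\|x-z\|\}+K_z\lambda_n$. For large $n$, the map $I-\lambda_n\Theta'$ is a contraction with constant $1-\mu\lambda_n/2$. So, for some constant $K$,

$$\|(I-\lambda_n\Theta')W_nx-z\|\le(1-\mu\lambda_n/2)\max\{1,\|x-z\|\}+K\lambda_n.\tag{21}$$

It follows that the implicit points $x_n$ exist, are unique, and are bounded, and that $\{u_n\}$ is bounded.

In part (a), $x_n^+=x_n$. Thus $x_n-W_nx_n\to0$ and $E_n=2\mu\|x_n-z\|^2$. Lemma 6(b) gives $x_n\to z$.

For the other parts, take $x_n=u_n$ in (16) and put $a_n=\|u_n-z\|^2$, so that

$$a_{n+1}=(1-2\mu\lambda_n)a_n+\lambda_nE_n.$$

For large $n$, let $m=m(n)$ be the largest integer with $\sum_{k=m}^{n-1}\lambda_k\ge1/2$. Then $m(n)\to\infty$, and $\{m,\dots,n\}$ is short for large $n$. We claim that

$$a_n\le e^{-\mu}a_m+\max_{m\le j<n}\sum_{k=j}^{n-1}\lambda_kE_k.\tag{22}$$

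Indeed, iterating the recursion gives $a_n\le e^{-\mu}a_m+\sum_{k=m}^{n-1}\pi_k\lambda_kE_k$, where $\pi_k=\prod_{k<i<n}(1-2\mu\lambda_i)$. Since $0\le\pi_m\le\dots\le\pi_{n-1}=1$, the last sum is a convex combination of the sums in (22). Note that (22) is valid for any choice of $z$.

In part (b), Lemma 6(b) gives $\limsup E_n\le0$. By (22), $\limsup a_n\le e^{-\mu}\limsup a_n$, so $a_n\to0$.

We turn to part (c). Induction on the tree shows that, on bounded sets, $\|W_nx-W_{n-1}x\|$ is at most a constant times $\sum_w|\alpha_{nw}-\alpha_{n-1,w}|$. As in [14], for large $n$,

$$\|u_{n+1}-u_n\|\le(1-\mu\lambda_n/2)\|u_n-u_{n-1}\|+K'\Big(|\lambda_n-\lambda_{n-1}|+\sum_w|\alpha_{nw}-\alpha_{n-1,w}|\Big).\tag{23}$$

The last term is summable and $\sum\lambda_n=\infty$. Hence $u_{n+1}-u_n\to0$, and so $u_n-W_nu_n\to0$.

By (v), the weights converge. For light $w$, the sequence $\{r_{nw}\}$ has mean value $\kappa_w$. Taking mean values in $r_{nw}=\alpha_{nw}r_{nw'}$ shows that the limiting weights fit $\kappa$. They also fit every cluster point $\rho$ of the ratios, and such a $\rho$ has the same heavy vertices as $\kappa$. Form the $V_w$ with these weights, and put

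$$g_w=L_{w'}^*(S_{w'}z-V_wz)\in M,\qquad h_n=2\sum_{w\in\partial}(\kappa_w-r_{nw})\langle g_w,u_n-z\rangle.\tag{24}$$

We will show that

$$\limsup(E_n-h_n)\le0.\tag{25}$$

Otherwise, there is a subsequence along which $E_n-h_n\ge\epsilon>0$, the ratios converge to some $\rho$, and $u_n\rightharpoonup x$. Since $\{h_n\}$ is bounded, Lemma 6(a) applies. It gives $x\in C_\kappa$ and, along this subsequence,

$$\limsup E_n\le-2B_\rho(z,x)=-2B_\kappa(z,x)+\lim h_n\le\lim h_n.\tag{26}$$

This is a contradiction, and (25) is proved.

It remains to show that $\sum_{n\in\Delta}\lambda_nh_n\to0$, uniformly over short $\Delta$, as $\min\Delta\to\infty$. Let $c\in C_\kappa$. By (20), the increments of the bounded sequence $\|u_n-c\|^2$ are at most a constant times $\lambda_n$. Its total variation on short intervals is therefore uniformly bounded. The same is then true of

$$2\langle c-z,u_n-z\rangle=\|u_n-z\|^2-\|u_n-c\|^2+\|c-z\|^2,\tag{27}$$

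and hence of $\langle g,u_n-z\rangle$ for each $g$ in the linear span of $C_\kappa-z$. For such $g$, summation by parts and the definition of mean value give

$$\sum_{n\in\Delta}\lambda_n(\kappa_w-r_{nw})\langle g,u_n-z\rangle\longrightarrow0\qquad(w\in\partial),\tag{28}$$

uniformly over short $\Delta$. The sums in (28) are bounded by a fixed multiple of $\|g\|$, so (28) extends to all $g\in M$, and in particular to $g_w$.

By (25) and (28), the maximum in (22) has upper limit at most $0$. As before, $a_n\to0$. □

*Proof of Theorem 1.* Theorem 3(c) shows that (c) implies (a), and it identifies the limit. Clearly (a) implies (b).

Assume (b), and let $\{r_{ni}\}_n$ be bounded. If $i=0$, take $T_1=-I$. If $i\ge1$, take $T_i=T_{i+1}=-I$. Let all the other maps be $I$. For linear maps, (2) expands to

$$W_n=(1-\alpha_{nN})I+\sum_{k=0}^{N-1}p_{nk}T_N\cdots T_{k+1}.\tag{29}$$

With our choice, only the product with $k=i$ equals $-I$. So $W_n=(1-2p_{ni})I$, and (3) becomes

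$$u_{n+1}-u_n=\lambda_n\big(1-u_n-2r_{ni}u_n+2\lambda_nr_{ni}u_n\big).\tag{30}$$

Let $\sigma=\lim u_n$. Summing (30) over a short interval gives

$$\sum_{n\in\Delta}\lambda_n(1-\sigma-2\sigma r_{ni})\longrightarrow0,\tag{31}$$

uniformly as $\min\Delta\to\infty$. Hence $\sigma\ne0$, and $\{r_{ni}\}$ has mean value $\kappa_i=(1-\sigma)/(2\sigma)$. This proves (c).

In this problem the limit is $1/(1+2\kappa_i)$, whereas $u^*=0$. On the other hand, if all $\kappa_i$ are infinite, then $C_\kappa=F$, and (6) is the optimality condition for $u^*$. The last assertion follows. □

*Proof of Theorem 2.* Given $\rho\in[0,\infty]^N$ and a small $\lambda>0$, put

$$p_i=\lambda\min\{\rho_i+\lambda,\lambda^{-1/2}\}\quad(0\le i<N),\qquad p_N=1-\sum_{i<N}p_i.$$

For $i<N$ these are the numbers (4) associated with the weights $\alpha_i=(p_0+\dots+p_{i-1})/(p_0+\dots+p_i)$, $1\le i\le N$. As $\lambda\to0$, the ratios tend to $\rho$. By Theorem 3(a), the implicit points tend to $u(\rho)$.

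Now let $\kappa^m\to\kappa$. For each $m$, choose $\lambda<1/m$ and weights whose ratios are within $1/m$ of $\kappa^m$, and whose implicit point is within $1/m$ of $u(\kappa^m)$. Theorem 3(a), applied to this sequence of parameters, gives $u(\kappa^m)\to u(\kappa)$. This proves continuity.

For the second assertion, $\{u_n\}$ is bounded because each $W_n$ fixes $F$. Either $\liminf p_{n*}>0$, or (23) gives $u_n-W_nu_n\to0$. Let

$$\delta=\limsup\|u_n-u(r_n)\|^2,$$

which is finite by continuity. Choose indices $n_j$ along which $\delta$ is attained and $r_{n_j}$ converges to some $\kappa$. By hypothesis, $r_n\to\kappa$ along the union of the intervals $\{m(n_j),\dots,n_j\}$. Lemma 6(b) and (22), with $z=u(\kappa)$, yield

$$\|u_{n_j}-u(\kappa)\|^2\le e^{-\mu}\|u_{m(n_j)}-u(\kappa)\|^2+o(1).\tag{32}$$

Both $u(r_{n_j})$ and $u(r_{m(n_j)})$ tend to $u(\kappa)$. Therefore $\delta\le e^{-\mu}\delta$, and $\delta=0$. □

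The proofs of Theorems 2 and 3 use only that $\Theta'$ is Lipschitz and strongly monotone. They therefore apply to $u_{n+1}=(I-\lambda_nR)W_nu_n$ for any such operator $R$, and in particular to viscosity schemes. We make no assertion when $C_\kappa$ is empty, or when the ratios satisfy neither the alternative in Theorem 1 nor the slow variation in Theorem 2.
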